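# Dynamics of Learning with Restricted Training Sets: Limits to the Accuracy of Closed Macroscopic Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately closed laws for the overlaps and the joint field distribution can describe a perceptron trained on $p=\alpha N$ Gaussian examples, as $N\to\infty$. If the learning rule may be switched during training, every closed theory has a worst-case error of order at least $t^3/\alpha^2$ at times $t\le\min(1,\alpha)$. If rules may also depend on the size of the teacher field, no finite number of additional continuous order parameters improves this bound. For smooth rules, on-line or batch, the explicit large $\alpha$ approximation of Coolen and Saad attains this order, provided $t^2/\alpha$ is also small. Its order of accuracy is thus optimal for small training sets as well as for large ones. Finally we treat the discontinuous on-line Perceptron rule, run for a fixed number of epochs from an untrained unit vector. As $\alpha\to0$, solutions of the full replica-symmetric theory and of its approximation underestimate the number of mistakes per example by the same explicit multiple of $\sqrt\alpha$.

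**Contents**

1. Introduction
2. Summary of the Theory and of the Results
3. Benchmark Tests: Linear Rules
4. Accuracy of the Large $\alpha$ Approximation
5. Perceptron Learning: Theory versus Exact Asymptotics
6. Discussion

## 1 Introduction

Coolen and Saad [1,2] used dynamical replica theory to describe a student perceptron $\mathbf J$ that learns from a teacher $\mathbf B$ on a fixed set of $p=\alpha N$ examples. Their laws are closed equations for $Q=\mathbf J^2$, $R=\mathbf B\cdot\mathbf J$ and the joint distribution $P$ of student and teacher fields. The full theory requires a functional saddle point at every instant. In [2] they also derived an explicit equation, intended for large $\alpha$. It matched their simulations well, and seemed to improve as $\alpha$ fell below one. They left the explanation open, suggesting only that the term describing the recycling of examples dominates as $\alpha\to0$.

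Exact descriptions of the dynamics have since been derived [4,5] and, for sufficiently regular rules, proved [6,7,8]. They involve functions of two times. They do not tell us how much accuracy a description with one time must lose.

In this paper we answer that question for Gaussian examples. We first construct two training histories, each a sequence of linear batch rules, that reach exactly the same $(Q,R,P)$ and then separate under the same rule. This gives a lower bound of order $t^3/\alpha^2$ for every closed theory. We then prove that, for smooth rules and small $t^2/\alpha$, the explicit equation attains this order. The optimal error is of order $\alpha^{-2}$ after unit time when $\alpha$ is large, and of order $\alpha$ after one epoch when $\alpha$ is small.

The on-line Perceptron rule simulated in [2] is not smooth. For this rule, with no switching, we calculate the leading error as $\alpha\to0$. It is of the larger order $\sqrt\alpha$, and solving the saddle-point equations does not reduce it. We end by discussing the scope of these results and their relation to earlier work.

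## 2 Summary of the Theory and of the Results

### 2.1 The Macroscopic Laws

The examples $\boldsymbol\xi^\mu$ are independent standard Gaussian vectors in $\mathbb R^N$ (in [1,2] they are binary). They form the rows of a matrix $X$. The unit vector $\mathbf B$ and the initial student $\mathbf J_0$ are independent of $X$. The fields are $x=\mathbf J\cdot\boldsymbol\xi$ and $y=\mathbf B\cdot\boldsymbol\xi$. Brackets denote averages over the training set or over a limiting law. We absorb the learning rate into the rule $G[x,y]$.

- In *on-line* learning ($\sigma=1$) each example is presented at the times of its own Poisson clock of rate $1/\alpha$, and then $\mathbf J\to\mathbf J+\boldsymbol\xi G/N$.
- In *batch* learning ($\sigma=0$) we have $d\mathbf J/dt=\langle\boldsymbol\xi G\rangle$.

The number of epochs is $\tau=t/\alpha$. The training error $E_{\rm t}$ is the fraction of examples with $xy<0$, and the generalization error is $E_{\rm g}=\pi^{-1}\arccos(R/\sqrt Q)$.

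Put $S=Q-R^2$, $\hat x=x-Ry$, $W=\langle yG\rangle$ and $Z=\langle G^2\rangle$, and let primes denote $x$-derivatives. In weak form the laws of [1,2] are

$$\dot R=W,\qquad \dot S=2\langle\hat xG\rangle+\sigma Z, \tag{1}$$

$$\frac{d}{dt}\langle\varphi\rangle=\langle\mathcal L\varphi\rangle,\qquad \mathcal L\varphi=\frac1\alpha\mathcal J\varphi+b\,\varphi'+\frac{\sigma Z}2\varphi'', \tag{2}$$

$$b=Wy+U\hat x+(\langle\hat xG\rangle-SU)\Phi,\qquad U=\langle\Phi G\rangle. \tag{3}$$

The recycling term is $\mathcal J\varphi=\varphi(x+G,y)-\varphi(x,y)$ for on-line learning and $\mathcal J\varphi=G\varphi'$ for batch learning. By a *solution* we mean the law of a process with generator $\mathcal L$ whose second moment is continuous in time.

In the **full theory**, $y$ and $z$ are independent standard Gaussians. Given these, $x$ has a law proportional to $M[x|y]e^{Bxz}$, with mean $\langle x\rangle_\star$. Here $B=\sqrt{qQ-R^2}/[Q(1-q)]$, and $M$ is chosen so that $(x,y)$ has law $P$. The parameter $q\in[R^2/Q,1]$ and the function $\Phi$ obey

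$$\langle\hat x^2\rangle+(qQ-R^2)\Big(1-\frac1\alpha\Big)=\Big[2\sqrt{qQ-R^2}+\frac1B\Big]\,\mathbb E[z\langle x\rangle_\star],\qquad \Phi=\frac{\mathbb E[x-\langle x\rangle_\star\mid x,y]}{Q(1-q)}. \tag{4}$$

In the **large $\alpha$ approximation** one puts $\Phi=(\hat x-m(y))/S$, with $m(y)=\mathbb E[\hat x|y]$. The drift becomes

$$b=Wy+\frac{\langle\hat xG\rangle\,\hat x-\langle mG\rangle\,m(y)}{S}. \tag{5}$$

### 2.2 Statement of the Results

A *protocol* is a finite sequence of phases, each with its own rule and its own value of $\sigma$. It is *$L$-smooth* if every rule is continuous off finitely many lines $y=\text{const}$, is $C^3$ in $x$, and satisfies

$$|G[0,y]|\le L(1+|y|),\qquad |G'|,\ |G''|,\ |G'''|\le L .$$

Let $\mathcal F$ be the class of measurable functions $\varphi(x,y)$ that are $C^3$ in $x$ and obey $|\partial_x^j\varphi|\le1+x^2+y^2$ for $0\le j\le3$. Marking predictions with a tilde, we measure errors by

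$$d(P,\tilde P)=\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,dP-\int\varphi\,d\tilde P\Big|.$$

A *closed theory* is any prescription that predicts later values of $P$ and $E_{\rm g}$ from $\alpha$, a time $t_0$, the exact limiting $(Q,R,P)$ at $t_0$, and the protocol after $t_0$. It may also use finitely many *additional order parameters*. These can be any real functions of the protocol before $t_0$ that are continuous under uniform perturbations of its rules. We assume no regularity of the prescription itself.

**Theorem 1 (all closed theories).** *Let $\alpha>0$, $0<t\le\min(1,\alpha)$, $t_0=3t/4$, $Q_0=2$ and $R_0=1$. For every closed theory there is a $1$-smooth batch protocol, with rules affine in $x$, for which at time $t$*

$$d(P,\tilde P)\ge\frac{t^3}{500\,\alpha^2}.$$

*There is also such a protocol for which $|E_{\rm g}-\tilde E_{\rm g}|\ge c\,t^4/\alpha^2$, with an absolute constant $c>0$. The rules depend on $y$ only through $|y|$. If the theory has no additional order parameters, they can be taken independent of $y$.*

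**Theorem 2 (matching upper bound).** *For all $L,T\ge1$ there are $c,C>0$ with the following property. Suppose that*

$$Q_0\le L,\qquad S_0\ge1/L,\qquad t\le T\min(1,\alpha),\qquad t^2\le c\,\alpha .$$

*Then for every $L$-smooth protocol $(Q,R,P)$ has a deterministic limit in probability as $N\to\infty$. The large $\alpha$ approximation, started from this limit at any $t_0\in[0,t]$, has a unique solution on $[t_0,t]$, and at time $t$*

$$d(P,\tilde P)\le C\frac{t^3}{\alpha^2},\qquad |Q-\tilde Q|+|R-\tilde R|+|E_{\rm g}-\tilde E_{\rm g}|\le C\frac{t^4}{\alpha^2}.$$

The conditions cover any fixed time as $\alpha\to\infty$, any fixed number of epochs as $\alpha\to0$, and short times at every $\alpha$.

Our third result concerns the Perceptron rule $G=\eta\,{\rm sgn}(y)\,1[xy<0]$. We follow $I(\tau)=\alpha^{-1}\int_0^{\alpha\tau}E_{\rm t}\,dt$, which for large $N$ is the number of mistakes made per example.

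Let $n(s)$ be a unit-rate Poisson process with arrival times $s_1<s_2<\dots$, and let $u$ be an independent standard Gaussian. An isolated example with initial stability $x\,{\rm sgn}(y)=u$ would cause

$$k^0(s)=\min\{n(s),\lceil\max(-u,0)/\eta\rceil\}$$

mistakes in $s$ epochs. Put $I_0(s)=\mathbb Ek^0(s)$. Let $g$ and $\tilde g$ be centred Gaussian processes, independent of $(n,u)$, with

$$\mathbb E\,g(s)g(s')=\mathbb E\,k^0(s)k^0(s'),\qquad \mathbb E\,\tilde g(s)\tilde g(s')=I_0(\min(s,s')).$$

Finally define

$$\Psi[g]=\frac{\eta}{\sqrt{2\pi}}\sum_{j\ge0}e^{-j^2\eta^2/2}\;\mathbb E\Big[1[n(\tau)>j]\max_{j<i\le n(\tau)}g(s_i)\Big]. \tag{6}$$

**Theorem 3 (on-line Perceptron learning).** *Fix $\eta,\tau>0$, $Q_0=1$ and $R_0=0$. For small $\alpha$, with probability tending to one as $N\to\infty$,*

$$I(\tau)=I_0(\tau)+\sqrt\alpha\,\Psi[g]+O(\alpha^{0.55}).$$

*Every solution of the full theory, and every solution of the large $\alpha$ approximation, gives instead*

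$$\tilde I(\tau)=I_0(\tau)+\sqrt\alpha\,\Psi[\tilde g]+O(\alpha^{0.55}).$$

*The difference $\Psi_*=\Psi[g]-\Psi[\tilde g]$ is strictly positive. At time $t=\alpha\tau$,*

$$\tilde E_{\rm g}-E_{\rm g}=\sqrt2\,\pi^{-3/2}\eta\,\Psi_*\,\alpha^{3/2}+O(\alpha^{1.55}).$$

*The implied constants depend only on $\eta$ and $\tau$.*

## 3 Benchmark Tests: Linear Rules

Here we prove Theorem 1. The spectral treatment of linear rules is classical [10]. Our protocol adapts the memory experiment of Kovacs [9], in which an observable is brought to its resting value while the modes contributing to it are not.

### 3.1 The Macroscopic State

Let $f(y)$ be an even step function with $|f|\le1$ and $\langle f^2\rangle\ge0.95$. The simplest choice is $f=1$. Put $A=X^TX/p$ and $\mathbf H=\langle\boldsymbol\xi f(y)\rangle$.

The spectral law of $A$ converges to the Marchenko–Pastur law $\nu_0$, and its largest eigenvalue converges to $\lambda_+=(1+\alpha^{-1/2})^2$ [11]. The measure $d\nu_1=\lambda\,d\nu_0$ is the semicircle law with mean $1+1/\alpha$ and variance $1/\alpha$. For continuous $F$ and $\mathbf a,\mathbf a'\in\{\mathbf B,\mathbf J_0\}$ we have, in probability,

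$$\mathbf a\cdot F(A)\mathbf a'\to\mathbf a\cdot\mathbf a'\!\int\! F\,d\nu_0,\qquad \mathbf a\cdot F(A)\mathbf H\to0,\qquad \mathbf H\cdot F(A)\mathbf H\to\frac{\langle f^2\rangle}\alpha\!\int\! F\,d\nu_1. \tag{7}$$

The first limit follows from the rotation invariance of $A$. For the others, condition on $\mathbf y=X\mathbf B$. The law of $X$ is invariant under rotations of $\mathbb R^p$ that fix $\mathbf y$, and these leave $A$ unchanged. Since $\langle yf\rangle\to0$, we may replace the vector $\mathbf f=(f(y^\mu))$ by a vector of the same length with an independent uniform direction orthogonal to $\mathbf y$. The linear form in (7) then vanishes in the limit, and the quadratic form concentrates at $\langle f^2\rangle p^{-1}{\rm tr}\,AF(A)$.

Now consider a student $\mathbf J=F_0(A)\mathbf J_0+F_1(A)\mathbf H$. Rotations of $\mathbb R^p$ that fix both $\mathbf y$ and $\mathbf f$ leave $\mathbf J$ unchanged. The component of $X\mathbf J$ orthogonal to these two vectors therefore has a uniform direction. It follows that $P[x|y]$ is Gaussian, with constant variance and with a mean in the span of $y$ and $f(y)$. Thus $P$ is determined by the limits of

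$$\langle xy\rangle=\mathbf B\cdot A\mathbf J,\qquad\langle xf\rangle=\mathbf H\cdot\mathbf J,\qquad\langle x^2\rangle=\mathbf J\cdot A\mathbf J. \tag{8}$$

### 3.2 Two Histories with the Same Macroscopic State

Put $s=t/4$ and $\beta=\int e^{-s\lambda}d\nu_1$. Consider the two batch protocols whose four phases, each of duration $s$, use the rules

$$G=\pm f,\qquad G=-x,\qquad G=\mp\beta f,\qquad G=f-x.$$

After three phases the students are

$$\mathbf J_\pm=e^{-sA}\mathbf J_0\pm h(A)\mathbf H,\qquad h(\lambda)=s(e^{-s\lambda}-\beta).$$

By (7), the limits of $Q$, $R$, $\langle xy\rangle$ and $\langle x^2\rangle$ do not depend on the sign. Moreover $\langle xf\rangle\to0$ for both signs, because $\int h\,d\nu_1=0$. The two students have the same $(Q,R,P)$.

The last phase is common to both, and produces

$$\mathbf J_\pm(t)=e^{-2sA}\mathbf J_0+\Big[\int_0^se^{-vA}dv\pm e^{-sA}h(A)\Big]\mathbf H .$$

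Applying (7) again gives

$$\langle xf\rangle_+-\langle xf\rangle_-=\frac{2s\langle f^2\rangle}{\alpha}{\rm Var}_{\nu_1}(e^{-s\lambda}), \tag{9}$$

$$Q_+-Q_-=\frac{4s\langle f^2\rangle}{\alpha}{\rm Cov}_{\nu_1}\Big(e^{-s\lambda},\int_s^{2s}e^{-v\lambda}dv\Big). \tag{10}$$

For decreasing functions $F_1,F_2$ we have ${\rm Cov}_{\nu_1}(F_1,F_2)\ge\alpha^{-1}\min|F_1'|\min|F_2'|$, as one sees by writing the covariance with two independent copies of $\lambda$. Our assumption on $t$ gives $s\lambda_+\le1$. Hence (9) is at least $2e^{-2}\langle f^2\rangle s^3/\alpha^2$, and (10) is at least $6e^{-3}\langle f^2\rangle s^4/\alpha^2$.

A theory without additional order parameters makes one prediction for both students. Since $xf(y)\in\mathcal F$, its error for one of them is at least

$$\frac{0.95\,t^3}{64e^2\alpha^2}\ge\frac{t^3}{500\,\alpha^2}.$$

At time $t$ the students share the overlap $R=\int e^{-2s\lambda}d\nu_0\ge e^{-2}$, and both have $Q\le3$. Since $\partial E_{\rm g}/\partial Q\ge R/(2\pi Q^{3/2})$, the bound on (10) gives the statement about $E_{\rm g}$.

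Formula (9) holds for every $s$. For $\alpha=s=1$ and $f=1$ it forces an error above $0.04$ in the mean student field.

### 3.3 Additional Order Parameters

Suppose now that the theory uses $\ell\ge1$ additional order parameters. Divide the range of $|y|$ into $20\ell$ intervals of equal probability. For $\mathbf c\in[-1,1]^{20\ell}$, let $f_{\mathbf c}$ take the value $c_i$ on interval $i$.

Restrict $\mathbf c$ to the union of the $\ell$-dimensional faces of the cube. There at most $\ell$ coordinates differ from $\pm1$, so $\langle f_{\mathbf c}^2\rangle\ge0.95$. This set is $(\ell-1)$-connected, being the $\ell$-skeleton of a contractible complex, and $\mathbf c\mapsto-\mathbf c$ acts freely on it. By the Borsuk–Ulam theorem [12, §5.3], every continuous odd map from such a set to $\mathbb R^\ell$ has a zero. This use of antipodal points is standard in the theory of nonlinear widths [13].

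Let $\Omega(\mathbf c)\in\mathbb R^\ell$ be the additional order parameters after the three phases $f_{\mathbf c}$, $-x$, $-\beta f_{\mathbf c}$. The odd map $\Omega(\mathbf c)-\Omega(-\mathbf c)$ vanishes at some $\mathbf c$. For $f=f_{\mathbf c}$ the two students of section 3.2 agree in all the order parameters, and the same bounds follow. This proves Theorem 1. ∎

## 4 Accuracy of the Large $\alpha$ Approximation

Here we prove Theorem 2. The idea is that all memory effects carry a factor $\tau=t/\alpha$, and that (5) accounts for them to first order. Throughout this section $\tau\le T$, and the constants $C$ and $O(\cdot)$ depend only on $L$ and $T$.

### 4.1 The Effective Process

Choose a time grid $t_k$ containing $t_0$, $t$ and the switching times. We write $\Delta\le\alpha$ for the length of the step in question. Terms $o(\Delta)$ refer to refining the grid at fixed $\alpha$ and fixed protocol. Consider

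$$\mathbf J_{k+1}=\mathbf J_k+\frac1N\sum_\mu n_k^\mu\,\boldsymbol\xi^\mu G_k[x_k^\mu,y^\mu]. \tag{11}$$

In a batch step $n_k^\mu=\Delta/\alpha$. In an on-line step $n_k^\mu\in\{0,1\}$ indicates whether example $\mu$ is presented.

As in [6,8], this scheme approximates the true process uniformly in $N$. Indeed, $\|X\|^2/N$ is bounded with probability tending to one. On that event the drift of $\mathbf J$ is Lipschitz, and so is its jump coefficient in the mean-square norm, with constants independent of $N$. Gronwall's inequality bounds the mean-square error of the Euler scheme by a multiple of the mesh. Replacing Poisson counts by indicators changes the mean and variance of each step by order $\Delta^2$, so the same bound holds for (11).

We use Theorem 3.2 of [7]. It treats iterations $\mathbf w_{k+1}=\mathbf w_k+Y^T\mathbf g_k(Y\mathbf w_k)$, where $Y$ has independent Gaussian entries and a fixed aspect ratio. It applies to deterministic, uniformly Lipschitz maps $\mathbf g_k$ whose Gaussian covariances converge. It states that pseudo-Lipschitz averages of finitely many iterates converge in probability to those of an effective process.

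We apply it to the part of $X$ orthogonal to $\mathbf B$, conditionally on the $y^\mu$ and $n_k^\mu$. The covariances converge by the law of large numbers. By induction and Lipschitz continuity, $\mathbf B\cdot\mathbf J_k$ may be replaced by its limit $R_k$. The effective process is

$$x_k=R_ky+z_k+e_k,\qquad e_k=\sum_{j<k}\Gamma_{kj}F_j,\qquad F_k=n_kG_k[x_k,y], \tag{12}$$

$$v_{k+1}=v_k+\omega_k+\sum_{l\le k}K_{kl}v_l,\qquad R_{k+1}=R_k+\alpha\langle yF_k\rangle. \tag{13}$$

Here $z$ and $\omega$ are centred Gaussian sequences, independent of $(y,n)$ and of $v_0$ respectively, and

$$\langle z_kz_l\rangle=\langle v_kv_l\rangle,\quad\langle\omega_k\omega_l\rangle=\alpha\langle F_kF_l\rangle,\quad K_{kl}=\alpha\Big\langle\frac{\partial F_k}{\partial z_l}\Big\rangle,\quad\Gamma_{kj}=\frac{\partial v_k}{\partial\omega_j},\quad S_k=\langle v_k^2\rangle .$$

Any two fine grids give fields that are close in mean square, example by example. The laws of $(x_k,y)$ therefore converge as the grid is refined, under couplings that keep $y$ fixed. So do $R_k$ and $S_k$. This proves that the limit $(Q,R,P)$ exists. With the moment bounds below, the convergence also holds in the distance $d$.

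### 4.2 The Size of the Memory Terms

Put $D_{kl}=\partial x_k/\partial z_l$. Then $D_{ll}=\Gamma_{l+1,l}=1$, and

$$D_{kl}=\sum_{l\le j<k}\Gamma_{kj}n_jG_j'D_{jl}\quad(l<k),\qquad \Gamma_{k+1,j}=\Gamma_{kj}+\sum_{j<l\le k}K_{kl}\Gamma_{lj}\quad(j<k). \tag{14}$$

The variable $n_j$ has mean at most $\Delta/\alpha$ and is independent of $(x_j,y,D_{jl})$. In particular $|K_{kl}|\le L\Delta\langle|D_{kl}|\rangle$.

Put $\Lambda=4L/\min(1,\alpha)$ and

$$D_k^*=\sum_{l\le k}e^{-\Lambda(t_k-t_l)}\langle|D_{kl}|\rangle,\qquad\Gamma_k^*=\sum_{j<k}(t_{j+1}-t_j)e^{-\Lambda(t_k-t_j)}|\Gamma_{kj}|.$$

From (14) we obtain

$$D_k^*\le1+\frac L\alpha\Gamma_k^*\max_{j<k}D_j^*,\qquad\Gamma_{k+1}^*\le e^{-\Lambda\Delta}\Big(\Gamma_k^*+\Delta+L\Delta D_k^*\max_{l\le k}\Gamma_l^*\Big).$$

Induction gives $D_k^*\le2$ and $\Gamma_k^*\le2/\Lambda$. Since $\Lambda t\le4LT$, we get $\sum_l|K_{kl}|\le C\Delta$, and then $|\Gamma_{kj}|\le C$ by (14).

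Let $\mathcal N=\sum_jn_j$. It is dominated by $\tau$ plus a Poisson variable of mean $\tau$, so $\langle\mathcal Ne^{a\mathcal N}\rangle\le C_a\tau$ for every $a$. Write $\|\cdot\|_r$ for the $L^r$ norm conditional on $(y,n)$. Gronwall's inequality, applied to (12) and (14), gives

$$\|x_k\|_r\le C_r(1+|y|)\big(1+\max_{j\le k}Q_j^{1/2}\big)e^{C\mathcal N},\qquad\sum_{l<k}|D_{kl}|\le C\mathcal Ne^{C\mathcal N}. \tag{15}$$

Gaussian integration by parts gives the identity

$$\langle(v_{k+1}-v_k)v_k\rangle=\alpha\langle F_ke_k\rangle+\alpha\langle F_kz_k\rangle=\alpha\langle F_k\hat x_k\rangle. \tag{16}$$

Also $\langle\omega_k^2\rangle\le\Delta\langle G_k^2\rangle$. Together with (13) and (15), these imply $Q_{k+1}\le Q_k+C\Delta(1+\max_{j\le k}Q_j)$, and hence $Q_k\le C$. More precisely $\langle\omega_k^2\rangle=\Delta\sigma Z+o(\Delta)$, so

$$R_{k+1}-R_k=\Delta W+o(\Delta),\qquad S_{k+1}-S_k=\Delta(2\langle\hat xG\rangle+\sigma Z)+o(\Delta). \tag{17}$$

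Define the memory $\mathcal M_k=\sum_{j<k}(|F_j|+|D_{kj}|)$. By (15), for every $r$,

$$\langle(1+|x_k|+|y|)^r\mathcal M_k\rangle\le C_r\tau,\qquad|\mathbb E[\hat x_k|y]|\le C\tau(1+|y|). \tag{18}$$

If $\psi$ and $\psi'$ have fixed polynomial bounds, integration by parts and (18) give

$$\langle\hat x\psi\rangle=\langle e_k\psi\rangle+\sum_{l\le k}\langle z_kz_l\rangle\langle\psi'D_{kl}\rangle=S\langle\psi'\rangle+O(\tau). \tag{19}$$

Put $\gamma=\langle G'\rangle$ and $\delta=\langle\hat xG\rangle-\gamma S$. By (19), $\delta=O(\tau)$. Then (17) gives $S_k\ge e^{-2LT}/L-Ct\tau-o(1)$. Since $t\tau=t^2/\alpha\le c$, choosing $c$ small ensures $S_k\ge1/C$.

### 4.3 A Single Time Step

We have $K_{kk}=\Delta\gamma+o(\Delta)$, and $\sum_{l<k}|K_{kl}|\le C\Delta\tau$ by (18). Put $\zeta=z_{k+1}-z_k-K_{kk}z_k$. Its covariance with $z_j$ equals that of $\omega_k+\sum_{l<k}K_{kl}v_l$ with $v_j$. For $j\le k$ we have $\langle\omega_kv_j\rangle=\alpha\sum_{i<j}\Gamma_{ji}\langle F_kF_i\rangle=O(\Delta\tau)$. Using also (16), we find

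$$\langle\zeta z_j\rangle=O(\Delta\tau)\quad(j\le k),\qquad\langle\zeta z_k\rangle=\Delta\delta+o(\Delta),\qquad\langle\zeta^2\rangle=\Delta\sigma Z+o(\Delta). \tag{20}$$

By (12) and (14), $x_{k+1}=x_k+F_k+\chi$, where

$$\chi=(R_{k+1}-R_k)y+K_{kk}\hat x_k+\zeta+r_k,\qquad|r_k|\le C\Delta\tau\mathcal M_k .$$

Let $\varphi\in\mathcal F$. The variable $n_k$ is independent of $(x_k,y,\chi)$, and $\chi$ is of order $\sqrt\Delta$ in every $L^r$. Hence adding $F_k$ to $x_k+\chi$ changes $\langle\varphi\rangle$ by $(\Delta/\alpha)\langle\mathcal J\varphi\rangle+o(\Delta)$.

We treat $\chi$ by Taylor expansion. By (18), $\langle\varphi'r_k\rangle=O(\Delta\tau^2)$. Integration by parts, with (18) and (20), gives

$$\langle\varphi'\zeta\rangle=\sum_{l\le k}\langle\zeta z_l\rangle\langle\varphi''D_{kl}\rangle=\Delta\delta\langle\varphi''\rangle+O(\Delta\tau^2)+o(\Delta),$$

$$\langle\varphi''\zeta^2\rangle=\langle\zeta^2\rangle\langle\varphi''\rangle+\sum_{l\le k}\langle\zeta z_l\rangle\langle\zeta\varphi'''D_{kl}\rangle=\Delta\sigma Z\langle\varphi''\rangle+o(\Delta).$$

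The terms containing $\gamma$ and $\delta$ combine as

$$\gamma\langle\hat x\varphi'\rangle+\delta\langle\varphi''\rangle=\frac{\langle\hat xG\rangle\langle\hat x\varphi'\rangle}S-\frac\delta S\big(\langle\hat x\varphi'\rangle-S\langle\varphi''\rangle\big).$$

By (19) the last term is a product of two factors $O(\tau)$. Therefore, uniformly in $\varphi\in\mathcal F$,

$$\frac{\langle\varphi\rangle_{k+1}-\langle\varphi\rangle_k}\Delta=\Big\langle\frac{\mathcal J\varphi}\alpha+\Big(Wy+\frac{\langle\hat xG\rangle}S\hat x\Big)\varphi'+\frac{\sigma Z}2\varphi''\Big\rangle_k+O(\tau^2)+o(1). \tag{21}$$

This is (2) with the drift (5), apart from the term in $m$.

### 4.4 Stability of the Explicit Equation

For $S>0$, the coefficients of the stochastic equation defined by (1), (2) and (5) are locally Lipschitz functions of $(x,R,S)\in L^2\times\mathbb R^2$. Here we use that conditional expectation is a contraction and that $\sqrt Z$ is the $L^2$ norm of $G$. Picard iteration gives a unique solution for as long as $\tilde Q$, $1/\tilde S$ and the second moment of $x$ stay bounded. We stop the solution if one of them reaches twice its bound from section 4.2.

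Up to that time, Gronwall's inequality gives $\mathbb E[x^2|y]\le C(1+y^2)$. The conditional mean obeys $\dot m=\alpha^{-1}\mathbb E[G|y]+Um$. With (18) at time $t_0$, this gives $|m(y)|\le C\tau(1+|y|)$. The last term of (5) is thus $O(\tau^2)(1+|y|)$.

Freeze the coefficients along this solution, and call the resulting generator $\tilde{\mathcal L}$. Given $\varphi\in\mathcal F$ and a grid time $t_i$ before the stopping time, let $\varphi_k(x,y)$ be the expectation of $\varphi$ at $t_i$ for the process started from $(x,y)$ at $t_k$.

The noise is additive. The total drift has its first three $x$-derivatives bounded by $C+L/\alpha$, and each jump applies a map with derivatives bounded by $1+L$. The first three derivatives of the flow are therefore at most $C^{1+j}$, where $j$ is the number of jumps. It follows that $\varphi_k\in C\mathcal F$. Moreover $\varphi_k=\varphi_{k+1}+\Delta\tilde{\mathcal L}\varphi_{k+1}$, up to $o(\Delta)$ times a polynomial in $|x|$ and $|y|$.

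Let $\rho_k=d(P_k,\tilde P)+|R_k-\tilde R|+|S_k-\tilde S|$, evaluated at time $t_k$. At time $t_0$ it is $o(1)$. Since $xG$, $yG$ and $G^2$ lie in $C\mathcal F$, the scalar coefficients in (21) differ from those of $\tilde{\mathcal L}$ by $O(\rho_k)$. Summing the differences $\langle\varphi_{k+1}\rangle_{k+1}-\langle\varphi_k\rangle_k$, and using (17) and (21), gives

$$\rho_i\le C\sum_{t_0\le t_k<t_i}(t_{k+1}-t_k)(\tau^2+\rho_k)+o(1).$$

Hence $\rho_i\le Ct\tau^2+o(1)$. As $t\tau^2\le cT$, for small $c$ the solution is never stopped. Inserting the bound into (17) gains a further factor $t$ for $R$ and $S$. The same bound follows for $Q$ and for $E_{\rm g}$, because $S\ge1/C$. Refining the grid proves Theorem 2. ∎

## 5 Perceptron Learning: Theory versus Exact Asymptotics

Here we prove Theorem 3. Time is measured in epochs, and constants depend only on $\eta$ and $\tau$. We put $\kappa=\alpha^{3/5}$ and take $\alpha$ sufficiently small.

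### 5.1 A Single Example

Consider an example with initial stability $u$ and $n=n(\tau)$ presentations. Suppose that presentation $i$ is a mistake when

$$u+\eta\cdot(\text{number of earlier mistakes})+\beta_i<0,$$

for given perturbations $\beta_i$. Let $k[u;\beta]$ be the total number of mistakes. We need two facts.

**(a)** *If $\beta$ and $\beta'$ produce different sequences of mistakes, then $|u+j\eta+\beta_i|\le|\beta_i-\beta_i'|$ for some $j<i\le n$.*

This follows by looking at the first presentation at which they differ.

**(b)** *Let $\beta_i=\eta\sqrt\alpha\,g(s_i)$, where $g$ is a centred Gaussian process of bounded variance, independent of $(u,n)$. Then $\mathbb Ek[u;\beta]=I_0(\tau)+\sqrt\alpha\,\Psi[g]+O(\alpha)$.*

Given the presentation times, $\mathbb E\max_i\beta_i^2\le C\alpha n$. So the event $\max_i|\beta_i|\ge\eta/2$ contributes $O(\alpha)$. Outside it, there are no mistakes if $u\ge\eta/2$. Otherwise write $u=-j\eta+v$ with $j\ge0$ and $|v|\le\eta/2$. The first $\min(j,n)$ presentations are mistakes, and at most one more mistake follows. Thus

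$$k[u;\beta]-k[u;0]=1[n>j]\Big(1\big[v<\max_{j<i\le n}(-\beta_i)\big]-1[v<0]\Big).$$

Now integrate over $u$. Replacing its density by the value at $-j\eta$ costs $O(\max_i\beta_i^2)$ for each $j<n$. Summing over $j$ and using the symmetry of $g$ gives (b).

### 5.2 The Microscopic Process

All statements in this subsection hold with probability tending to one as $N\to\infty$. Write

$${\rm sgn}(y^\mu)\boldsymbol\xi^\mu=|y^\mu|\mathbf B+u^\mu\mathbf J_0+\mathbf Y^\mu .$$

Here $y^\mu$, $u^\mu$ and the $(N-2)$-dimensional vector $\mathbf Y^\mu$ are independent standard Gaussians. Let $k^\mu(s)$ count the mistakes on example $\mu$. Its stability is

$$u^\mu+\eta k^\mu(s)+\frac\eta N\sum_{\nu\ne\mu}\mathbf Y^\mu\cdot\mathbf Y^\nu k^\nu(s)+r^\mu(s), \tag{22}$$

where

$$r^\mu=\eta k^\mu(|\mathbf Y^\mu|^2/N-1)+\eta\alpha\big(|y^\mu|\langle|y|k\rangle+u^\mu\langle uk\rangle\big).$$

Since $k^\mu$ is at most the number $n^\mu$ of presentations, $\sup_s|r^\mu|\le C\alpha(1+|y^\mu|+|u^\mu|)$ for all $\mu$.

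Label the presentations by $a$, with example $\mu_a$ and time $s_a$. Define the interaction matrix

$$\mathsf W_{aa'}=\frac\eta N\,\mathbf Y^{\mu_a}\cdot\mathbf Y^{\mu_{a'}}\,1[s_{a'}<s_a,\ \mu_{a'}\ne\mu_a].$$

We compare three vectors of mistake indicators, each generated as in section 5.1:

- $\varepsilon^0$, with no perturbation;
- $\varepsilon^1$, with perturbation $\mathsf W\varepsilon^0$;
- the true vector $\varepsilon$, with perturbation $\mathsf W\varepsilon+r$.

**The first-order process.** For fixed $\mu$, the vectors $\mathbf V(s)=N^{-1}\sum_{\nu\ne\mu}k^{0,\nu}(s)\mathbf Y^\nu$ are independent of all the data of example $\mu$. They satisfy $\mathbf V(s)\cdot\mathbf V(s')\to\alpha\,\mathbb Ek^0(s)k^0(s')$. So the perturbations $\mathsf W\varepsilon^0$ of this example converge in law to $\eta\sqrt\alpha\,g(s_i)$, with $g$ independent of $u^\mu$, $y^\mu$ and its clock.

Two different examples are asymptotically independent, because their mutual term vanishes. Averages over examples therefore converge to the corresponding expectations. The indicators involved cause no difficulty, since $u$ has a bounded density. Consequently:

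1. The mean number of mistakes in $\varepsilon^1$ is given by (b). Weighting it with $|y|$ multiplies it by $\sqrt{2/\pi}$.
2. By (a), $\varepsilon^1$ and $\varepsilon^0$ differ on a fraction $O(\sqrt\alpha)$ of the examples.
3. A fraction $O(\kappa)$ of the examples have $|u^\mu+j\eta+(\mathsf W\varepsilon^0)_a|\le2\kappa$ for one of their presentations $a$ and some $j<n^\mu$.

It remains to exclude an avalanche, in which the altered mistakes cause comparably many further ones.

**A bound on sparse vectors.** Put $\rho=\sqrt\alpha\log(1/\alpha)$. Call a vector *sparse* if its entries are $0$ or $\pm1$ and it is supported on the presentations of at most $\rho p$ examples. We claim that for all sparse $w,w'$,

$$|w\cdot\mathsf Ww'|\le Cp\,\alpha^{5/4}\log^4(1/\alpha). \tag{23}$$

Condition on the clocks, for which $\langle e^n\rangle\le C$. Split the sums at $n^\mu=2\log(1/\rho)$. Any set of at most $\rho p$ examples then satisfies

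$$\sum n^\mu\le C\rho p\log(1/\alpha),\qquad\sum(n^\mu)^2\le C\rho p\log^2(1/\alpha).$$

So there are at most $\exp[C\rho p\log(1/\alpha)]$ sparse pairs. For a fixed pair,

$$w\cdot\mathsf Ww'=\frac\eta N\sum_{\mu\ne\nu}\mathsf M_{\mu\nu}\mathbf Y^\mu\cdot\mathbf Y^\nu,$$

where $|\mathsf M_{\mu\nu}|\le n^\mu n^\nu$ on the two supports and $\mathsf M_{\mu\nu}=0$ elsewhere. Hence $\|\mathsf M\|_F\le C\rho p\log^2(1/\alpha)$.

The Hanson–Wright inequality [14] states that a centred Gaussian quadratic form with matrix $\mathsf A$ exceeds $C(\|\mathsf A\|_F\sqrt\lambda+\|\mathsf A\|\lambda)$ in modulus with probability at most $2e^{-\lambda}$. For $\mathsf A=\mathsf M\otimes{\rm Id}$ and $\lambda\le N$, this threshold is at most $C\|\mathsf M\|_F\sqrt{N\lambda}$. Taking $\lambda$ to be a large multiple of $\rho p\log(1/\alpha)$, a union bound gives (23).

**Absence of avalanches.** Stop the process at time $\tau$, or earlier if $\varepsilon$ and $\varepsilon^0$ come to differ on $\lfloor\rho p\rfloor$ examples. The restriction $w'$ of $\varepsilon-\varepsilon^0$ to the presentations up to that moment is sparse.

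Suppose that $\lceil\kappa p\rceil$ examples had a presentation with $|(\mathsf Ww')_a|>\kappa$. Selecting one such presentation for each, with the matching sign, gives a sparse $w$ with $w\cdot\mathsf Ww'>\alpha^{6/5}p$. This contradicts (23).

By Chebyshev's inequality, $\sup_s|r^\mu|>\kappa$ for a fraction at most $C\alpha^2/\kappa^2\le\kappa$ of the examples. Outside these two exceptional sets, the perturbations generating $\varepsilon$ and $\varepsilon^1$ differ by at most $2\kappa$. By (a) and item 3, $\varepsilon$ and $\varepsilon^1$ differ on a fraction $O(\kappa)$ of the examples up to the stopping time. By item 2, $\varepsilon$ and $\varepsilon^0$ differ on a fraction $O(\sqrt\alpha)$, which is less than $\rho/2$. So the process is not stopped early.

Hölder's inequality bounds the contribution of a fraction $O(\kappa)$ of the examples to $\langle(1+|y|)n\rangle$ by $C\kappa^{11/12}=C\alpha^{0.55}$. Also $\langle k(\tau)\rangle-I(\tau)$ is the value of a centred martingale with variance at most $\tau/p$. Item 1 now gives the stated expansion of $I(\tau)$, together with

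$$R=\eta\alpha\langle|y|k\rangle=\eta\alpha\sqrt{2/\pi}\,I(\tau)+O(\alpha^{1.55}). \tag{24}$$

Finally, $\mathbf J_0\cdot(\mathbf J-\mathbf J_0)=\eta\alpha\langle uk\rangle$ and $|\mathbf J-\mathbf J_0|^2\le\eta^2p\langle k^2\rangle\|X\|^2/N^2$. Hence $Q=1+O(\alpha)$, and

$$E_{\rm g}=\tfrac12-R/\pi+O(\alpha^2). \tag{25}$$

### 5.3 The Full Theory and its Large $\alpha$ Approximation

In this subsection all quantities refer to a solution of the macroscopic laws. We first bound the drift.

In the full theory $\langle x\rangle_\star$ is non-decreasing in $z$. The right-hand side of the first equation in (4) is therefore non-negative, which gives

$$qQ-R^2\le\frac{\alpha}{1-\alpha}\langle\hat x^2\rangle. \tag{26}$$

This holds trivially if $B=0$. By Jensen's inequality, $\langle\Phi^2\rangle\le\langle x^2\rangle/[Q(1-q)]^2$, and $Q(1-q)=S-(qQ-R^2)$. In the large $\alpha$ approximation, $\langle\Phi^2\rangle\le\langle x^2\rangle/S^2$.

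In both cases, therefore, $\langle b^2\rangle\le C$ for as long as $S\ge\frac12$, $Q\le2$ and $\langle x^2\rangle^{1/2}\le2+\eta\langle n(\tau)^2\rangle^{1/2}$. During that period $Q$ and $R$ move by $O(\alpha)$, and $\langle x^2\rangle^{1/2}\le1+\eta\langle n(\tau)^2\rangle^{1/2}+O(\sqrt\alpha)$. By continuity the three conditions persist up to epoch $\tau$.

Since $Z=\eta^2E_{\rm t}$, the stability of the process with generator $\mathcal L$ is

$$u+\eta k(s)+\eta\sqrt\alpha\,\mathcal B(\tilde I(s))+r(s).$$

Here $\mathcal B$ is a Brownian motion independent of $(u,y,n)$, and $\tilde I(s)=\mathbb Ek(s)\le\tau$. The integrated drift $r$ satisfies $\mathbb E\sup_sr^2\le C\alpha^2$.

The perturbation exceeds $\alpha^{1/3}$ at some presentation with probability $O(\alpha^{1/3})$, by Chebyshev's inequality. By (a), $k$ and $k^0$ differ with probability $O(\alpha^{1/3})$. Hölder's inequality then gives $\sup_s|\tilde I(s)-I_0(s)|\le C\alpha^{0.3}$.

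Put $\tilde g(s)=\mathcal B(I_0(s))$. The perturbation differs from $\eta\sqrt\alpha\,\tilde g(s)$ by $r(s)$ plus a Gaussian variable of standard deviation $O(\alpha^{0.65})$. This difference exceeds $\kappa$ at some presentation with probability $O(\kappa)$. Applying (a) once more, the mistakes agree with those generated by $\eta\sqrt\alpha\,\tilde g$, except with probability $O(\kappa)$.

Fact (b) and Hölder's inequality now give the stated expansion of $\tilde I(\tau)$. By (1), $R=\eta\alpha\,\mathbb E[|y|k]$, so (24) and (25) hold for the predictions as well.

### 5.4 Comparison of the Two Coefficients

For $s<s'$, the increment $k^0(s')-k^0(s)$ is a non-negative integer that is at least $2$ with positive probability. Hence

$$\mathbb E[g(s')-g(s)]^2=\mathbb E[k^0(s')-k^0(s)]^2>\mathbb E[k^0(s')-k^0(s)]=\mathbb E[\tilde g(s')-\tilde g(s)]^2 .$$

The Sudakov–Fernique inequality [14] states that, of two centred Gaussian vectors, the one with the larger mean-square increments has at least as large an expected maximum. Applied conditionally on the presentation times, it shows that every term of (6) is at least as large for $g$ as for $\tilde g$.

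For $j=0$ and $n(\tau)=2$ the expected maximum is $(\mathbb E[g(s_2)-g(s_1)]^2/2\pi)^{1/2}$, so there the inequality is strict. Thus $\Psi_*>0$. The statement about $E_{\rm g}$ follows from (24) and (25). This proves Theorem 3. ∎

## 6 Discussion

We set out to find how far the macroscopic laws of [1,2] can be improved. For smooth protocols, in the common range of Theorems 1 and 2, the worst-case error of the simplest of those laws can be reduced by at most a constant factor. This applies to the full replica-symmetric theory, to any version with broken replica symmetry, and to any other closed theory. In particular, the exactness anticipated in [2] for linear rules fails once the rule may be switched.

The results also explain why the large $\alpha$ approximation works for small training sets. Its error for smooth rules is controlled by $t\tau^2$, and a fixed number of epochs takes little time when $\alpha$ is small. The saddle-point equations show the same thing. The approximation was derived as an expansion in $B$, and by (26) one has $B=O(\sqrt\alpha)$ whenever $\langle\hat x^2\rangle$ and $1/S$ are bounded. So $B$ is small in a regime where [2] expected it to be large.

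For the Perceptron rule, Theorem 3 confirms that recycling gives the leading term as $\alpha\to0$. It also shows that the first correction is wrong. An example that causes $k$ updates pushes the weights $k$ times in one direction. It therefore contributes $k^2$ to the noise variance felt by the others, whereas the diffusion term counts $k$. Within a layer of width $\sqrt\alpha$ around the decision boundary, no drift with bounded mean square can make up the difference. The resulting error $\alpha^{3/2}$ in $E_{\rm g}$ exceeds the order $\alpha^2$ of Theorem 2, so that theorem cannot be extended to discontinuous rules.

The possibility that $(Q,R,P)$ do not obey closed laws was already raised in [3]. Coloured noise and retarded self-interaction are features of the exact theory [5], and section 4 rests on the rigorous discrete-time version in [7]. Hidden memory in learning, and lower bounds on the dimension of exact summaries, have been studied in other models [15,16]. We know of no earlier sharp bound on the error of all closed laws for this problem, nor of an earlier calculation of the coefficients in Theorem 3.

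Several restrictions remain. We have not proved universality for binary examples. Theorem 1 uses switched rules. Its version with additional order parameters uses $|y|$, which a student that sees only the teacher's sign does not have. Theorem 2 controls smooth averages and $E_{\rm g}$, but not $E_{\rm t}$. The AdaTron rule, which is continuous but has a kink, is covered by neither Theorem 2 nor Theorem 3.
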